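\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diam}{Diam}

\title{A Sharp Quantitative Stone--Weierstrass Theorem\\ and the Complexity of Shallow Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of approximating a $1$-Lipschitz function on a compact subset of an arbitrary normed space. Suppose that the set is covered by $N$ sets of diameter $\delta$, and that its own diameter is $O(\delta)$. For every non-integer $\lambda>1$, the polynomial degree necessary and sufficient for accuracy $\lambda\delta$ is $N^{1/(2\lfloor\lambda\rfloor)}$, up to logarithmic factors. The logarithm of the number of neurons of a shallow network obeys the same law. The upper bound is constructive, and the lower bound holds for all continuous activations and unrestricted weights. For sets of metric entropy at most $\delta^{-p}$ at every scale, the worst-case degree for accuracy $\eps$ is a power of $1/\eps$ with exponent $p^2+O(p+1)$.
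\end{abstract}

\section{Introduction, Results}

The Stone--Weierstrass theorem gives a short explanation of the universality of shallow (one-hidden-layer) networks: sums of exponentials of linear functions form an algebra that separates points. It does not say how many terms are needed. Hakl and Fojt\'{\i}k \cite{HF} asked for sufficient and necessary sizes valid on any compact set. From the proof of Brosowski and Deutsch \cite{BD} they obtained a sufficient size that is exponential in the dimension and in the diameter of the set. In a fixed dimension, polynomial approximation gives smaller bounds \cite{Mh}.

However, no dimension appears in the Stone--Weierstrass theorem, or in the universality theorem for functionals \cite{CC} on which operator learning rests. What every compact metric space does have is a covering number. For deep networks, covering numbers are known to control the size \cite{NI,NL}. For shallow networks on infinite-dimensional sets, the estimates we know of pass to a finite-dimensional subspace \cite{MH,KP}. Its dimension can be as large as the covering number, and the resulting bound is then at least exponential in that number. Our aim is to find the true dependence.

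\begin{definition}
Let $K$ be a compact subset of a real normed space $X$. Write $N(K,\delta)$ for the least number of sets of diameter at most $\delta$ covering $K$. For $f:K\to\R$ and $\eps>0$, consider the functions $g$ with $|f-g|\le\eps$ on $K$. With $\ell_j\in X^*$, define:
\begin{itemize}
\item $\deg(f,\eps)$, the least total degree of such a polynomial $g=P(\ell_1,\dots,\ell_d)$, where $d$ is arbitrary;
\item $h_\sigma(f,\eps)$, the least $h$ for such a network $g=\sum_{j=1}^h c_j\,\sigma(\ell_j+b_j)$;
\item $h_*(f,\eps)$, the least $h$ for such a sum of ridge functions $g=\sum_{j=1}^h\sigma_j(\ell_j)$, with arbitrary continuous $\sigma_j$.
\end{itemize}
A continuous $\sigma$ is \emph{admissible} if, for $0<\eta\le1$, every $1$-Lipschitz function on $[-1,1]$ is within $\eta$ of a univariate $\sigma$-network with at most $C_\sigma/\eta$ neurons.
\end{definition}

ReLU and the continuous sigmoidal functions are admissible. So is the exponential function used in \cite{HF}, by Jackson's theorem in the variable $e^t$. Clearly $h_*\le h_\sigma$.

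\begin{theorem}\label{main}
Let $\lambda>1$ be a non-integer, let $m=\lfloor\lambda\rfloor$, and let $\sigma$ be admissible. There are $c,C>0$, depending only on $\lambda$ and $\sigma$, with the following properties.
\begin{enumerate}
\item Let $N\ge2$ and $D\ge\delta$. If $N(K,\delta)\le N$, $\Diam K\le D$ and $f$ is $1$-Lipschitz, then
\[
\deg(f,\lambda\delta)\le C\,\frac D\delta\,N^{\frac1{2m}}\ln^7\frac{ND}\delta,
\qquad
\ln h_\sigma(f,\lambda\delta)\le C\,N^{\frac1{2m}}\ln^5\frac{ND}\delta .
\]
\item For every $\delta>0$ and $N\ge C$ there are a compact set $K$ in some $\R^d$ with the maximum norm and a $1$-Lipschitz $f$ such that $N(K,\delta)\le N$, $\Diam K\le8\lambda\delta$ and
\[
\deg(f,\lambda\delta)\ge c\,N^{\frac1{2m}},\qquad \ln h_*(f,\lambda\delta)\ge c\,N^{\frac1{2m}} .
\]
\end{enumerate}
For $0<\lambda<1$ there is no bound on $\deg(f,\lambda\delta)$ or $h_*(f,\lambda\delta)$, even if $N=2$ and $D=4\delta$.
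\end{theorem}

The exact exponent is therefore a staircase. It is $\frac12$ for accuracies between $\delta$ and $2\delta$, it is $\frac14$ between $2\delta$ and $3\delta$, and so on. It does not depend on the admissible activation.

Part 1 is proved in the setting of the Stone--Weierstrass theorem. Let $(K,\rho)$ be a compact metric space and $\Phi$ a family of real functions on it with
\begin{equation}\label{norming}
\rho(x,y)=\sup_{\phi\in\Phi}|\phi(x)-\phi(y)| .
\end{equation}
Then the bounds hold with all $\ell_j$ in the linear span of $\Phi$. They also apply to any continuous function: if $\omega$ is a concave modulus of continuity of $f$, the accuracy becomes $\frac12\omega(2\lambda\delta)$.

Our second result concerns sets whose covering numbers are controlled at all scales. Let $S(f,\eps)$ be the least $S$ such that $f$ is within $\eps$ of a shallow ReLU network of \emph{size} $S$, meaning that $h$ and all $|c_j|,\|\ell_j\|,|b_j|$ are at most $S$.

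\begin{theorem}\label{entropy}
Fix $p>0$. Let the suprema below run over all compact subsets $K$ of unit balls of normed spaces with $\ln N(K,\delta)\le\delta^{-p}$ for all $\delta>0$, and over all $1$-Lipschitz $f:K\to[-1,1]$. As $\eps\to0$,
\begin{align*}
\eps^{-(p^2+p)+o(1)}&\le\sup\deg(f,\eps)\le\eps^{-(p^2+6p+1)-o(1)},\\
\eps^{-(p^2+p)+o(1)}&\le\sup\ln S(f,\eps)\le C_p\,\eps^{-(p^2+5p)} .
\end{align*}
\end{theorem}

So polynomial entropy alone guarantees a polynomial rate in the Stone--Weierstrass theorem, but the exponent is essentially squared. A deep ReLU network needs only $\exp(O(\eps^{-p}))$ neurons on these sets, since it can compute the min--max expression below with $O(N^2)$ neurons.

\medskip
The construction starts from the lattice argument of Kakutani and Krein, which approximates $f$ by $\min_a\max_b\ell_{ab}$ for an $N\times N$ matrix of affine functions. As in \cite{HF}, we cut the range of $f$ into slices. For each slice we must distinguish a matrix with a low row from one with a high column. We do this by a random process whose acceptance probability is close to a function of low order on \emph{every} cube of a given side. An exact identity then joins the local approximations.

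For the lower bound, we show that the translates of a bounded, smoothed sum of ridge functions form a matrix of small approximate rank. This gives a Markov inequality, which we apply along the branches of a tree.

Several of these steps have relatives in discrete mathematics. The random process resembles the game solver of Grigoriadis and Khachiyan \cite{GK} and the halving protocol of Yannakakis \cite{Ya}. Halving along coordinates is used by Indyk \cite{In} and by Wigderson and Yehudayoff \cite{WY}. The square root goes back to the approximate degree of OR \cite{NS} and the approximate rank of disjointness \cite{Ra,Sh}, and we tensorize a factorization as in \cite{LSS}. Removing ridge functions one at a time by differentiation is classical \cite{DS}. The high-dimensional lower bounds for shallow networks in \cite{SRV1,SRV2} restrict the weights, and the one in \cite{ES} uses an unbounded domain. Theorem \ref{main} needs neither device.

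From now on, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Constructive Approximation on a Compact Set}

\begin{definition}
A function on $\R^d$ has \emph{order at most $k$} if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates. A map $\pi:\R^d\to\R^d$ is \emph{coordinatewise} if $\pi(z)=(\pi_1(z_1),\dots,\pi_d(z_d))$ with continuous $\pi_i$. All cubes are closed and parallel to the axes.
\end{definition}

The order of a product is at most the sum of the orders, and composition with a coordinatewise map does not increase the order. We first treat one slice on one cube.

\begin{lemma}\label{local}
For all integers $N,m,T\ge1$ there is a function $F:\R^{N\times N}\to[0,1]$ such that
\begin{enumerate}
\item $F(z)\le e^{-T/72}$ if all entries in some row of $z$ are less than $-(m-1)$,
\item $F(z)\ge1-3N^2e^{-T/72}$ if all entries in some column of $z$ are greater than $m-1$,
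\item for every cube of side $1$ and every $0<\eta\le\frac12$, some function of order at most $CT^2N^{1/(2m)}\ln(T/\eta)$ is within $\eta$ of $F$ on that cube.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=N^{1/m}$, and let
\[
\varphi(t)=0\quad(t\le0),\qquad \varphi(t)=\Delta^{\min(\lceil t\rceil,m)-m}\quad(t>0).
\]
This function is nondecreasing, equals $1$ for $t>m-1$, and satisfies
\begin{equation}\label{step}
\varphi(t+1)\le\Delta\varphi(t)+\Delta/N .
\end{equation}
Given a set $\mathcal A$ of rows and a set $\mathcal B$ of columns, define
\[
w_a=\min_{b\in\mathcal B}\varphi(-z_{ab}),\qquad v_b=\min_{a\in\mathcal A}\varphi(z_{ab}),\qquad W=\sum_aw_a,\qquad V=\sum_bv_b,
\]
where an empty minimum is $1$. A \emph{row draw} returns row $a$ with probability $w_a/(1+W)$ and a blank with probability $1/(1+W)$. A \emph{column draw} is defined in the same way from $v_b$ and $V$.

Start with $\mathcal A=\mathcal B=\emptyset$. In each of $T$ rounds, make one row draw and one column draw independently, and add the non-blank results to $\mathcal A$ and $\mathcal B$. The weights never increase. Then make $T$ further independent row draws without updating. Let $F(z)$ be the probability that at least $7T/12$ of these last draws are blank.

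\smallskip\noindent\emph{Part 1.} The low row keeps weight $1$, so a blank has probability at most $\frac12$. Hoeffding's inequality gives the claim.

\smallskip\noindent\emph{Part 2.} The high column keeps weight $1$, so always $V\ge1$. Consider a round that starts with $W>\frac12$, and put
\[
\alpha=\frac1{WV}\sum_{(a,b):\ z_{ab}\ge0}w_av_b .
\]
Drawing column $b$ makes $w_a$ zero whenever $z_{ab}\ge0$. Drawing row $a$ makes $v_b$ zero whenever $z_{ab}<0$. So the new totals satisfy
\[
\mathbb EW'\le W-\frac{\alpha WV}{1+V}\le W\Big(1-\frac\alpha2\Big),\qquad
\mathbb EV'\le V-\frac{(1-\alpha)WV}{1+W}\le V\Big(1-\frac{1-\alpha}3\Big).
\]
Given the past, $W'$ depends only on the column draw and $V'$ only on the row draw. Hence the expectation of $WV\,\mathbf 1[W>\frac12]$ is multiplied by at most $e^{-1/3}$ in each round. After $T$ rounds, the probability that $W>\frac12$ is therefore at most $2N^2e^{-T/3}$. If $W\le\frac12$, a blank has probability at least $\frac23$, and we apply Hoeffding's inequality again.

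\smallskip\noindent\emph{Part 3.} Fix a set $\mathcal B$ of at most $T$ columns. As functions of $z$, all $w_a$ and $W$ have order at most $T$. If $z,z'$ lie in the given cube, then \eqref{step} gives $w_a(z)\le\Delta w_a(z')+\Delta/N$, and so
\[
1+W(z)\le2\Delta\,(1+W(z')).
\]
By Lemma \ref{cheb}, $1/(1+W)$ is approximated on the cube with relative error $\theta=\eta/(6T)$ by a polynomial in $W$ of degree at most $C\sqrt\Delta\ln(1/\theta)$. The same holds for $V$.

Now $F$ is a sum over the accepting sequences of outcomes. Each term is a product of $3T$ nonnegative fractions with denominators $1+W$ or $1+V$, whose sets $\mathcal A,\mathcal B$ are fixed by the sequence. Replace every reciprocal by its polynomial. Each term changes by a factor between $(1-\theta)^{3T}$ and $(1+\theta)^{3T}$, so the total error is at most $\eta F\le\eta$. Each new term has order at most $3T\cdot T\cdot(1+C\sqrt\Delta\ln(1/\theta))$.
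\end{proof}

The local approximations cannot be joined by multiplying them by indicator functions of cubes, because those have high order. The next identity replaces such a partition of unity. It moves points into cubes other than the given ones, which is why part 3 above was needed for every cube.

\begin{lemma}\label{glue}
Let $U\subset\R^d$ be a union of $N$ cubes of side $\beta$. There is an identity
\[
F(z)=\sum_{j}\pm\,\chi_j(z)\,F(\pi_j(z)),\qquad z\in U,
\]
valid for all functions $F$ on $\R^d$, with at most $(5d)^{\log_2N}$ terms. Each $\chi_j$ is a Borel indicator function depending on at most $\log_2N$ coordinates. Each $\pi_j$ is a coordinatewise map of all of $\R^d$ into a cube of side $\beta$.
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=1$, let $\pi$ clip each coordinate to the corresponding side of the cube.

For $N\ge2$, let $c_i$ be a median of the left endpoints of the cubes in coordinate $i$. Thus at most $N/2$ of them are smaller than $c_i$, and at most $N/2$ are larger. Let $P_i$ clip $z_j$ to $[c_j,c_j+\beta]$ for $j\le i$ and leave the other coordinates unchanged. If $z_i\in[c_i,c_i+\beta]$, then $P_{i-1}z=P_iz$. Telescoping therefore gives
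\[
F(z)=F(P_dz)+\sum_{i=1}^d\big(\mathbf 1[z_i<c_i]+\mathbf 1[z_i>c_i+\beta]\big)\big(F(P_{i-1}z)-F(P_iz)\big).
\]
The first term has the required form. The rest consists of $4d$ terms $\pm\chi(z)F(Pz)$, where $\chi$ depends on one coordinate.

By the choice of $c_i$, at most $N/2$ of the cubes meet the set where $\chi=1$. If none does, we drop the term. Otherwise, $P$ maps each of them into a cube of side $\beta$, and we expand $F$ at the point $Pz$ by the induction hypothesis for these new cubes. The number of terms is at most $1+4d(5d)^{\log_2N-1}\le(5d)^{\log_2N}$.
\end{proof}

The two lemmas can use different covers of $K$. A coarse cover determines the size of the matrix, and a fine cover supplies the cubes.

\begin{theorem}\label{upper}
Let $(K,\rho)$ and $\Phi$ satisfy \eqref{norming}, let $\Diam K\le D$, and let $f$ be $1$-Lipschitz. Let $m\ge1$ be an integer, $\delta_0,\delta_1>0$, $0<\tau\le D$ and $N_i=N(K,\delta_i)$. Put
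\[
\eps=\delta_0+(m-1)\delta_1+7m\tau,\qquad
\Lambda=\ln\frac{eN_0D\ln(eN_1)}\tau,\qquad
A=N_0^{\frac1{2m}}\Lambda^4\ln(eN_1).
\]
Then, with all $\ell_j$ in the span of $\Phi$ and for every admissible $\sigma$,
\[
\deg(f,\eps)\le C\,\frac D\tau\,A\ln^2(eA),\qquad h_\sigma(f,\eps)\le C_\sigma e^{CA}.
\]
If $K$ lies in the unit ball of a normed space, $|f|\le1$ and $D=2$, then also $S(f,\eps)\le e^{CA}$.
\end{theorem}

\begin{proof}
\emph{Reduction to a matrix.} After subtracting a constant, $|f|\le D$. Cover $K$ by closed sets $K_1,\dots,K_{N_0}\subset K$ of diameter at most $\delta_0$. Let $x_a$ minimize and $y_a$ maximize $f$ on $K_a$. For each pair $(a,b)$, choose $\phi\in\Phi\cup(-\Phi)$ with $\phi(y_b)-\phi(x_a)\ge\rho(x_a,y_b)-\tau$, and put
\[
\ell_{ab}=f(x_a)+\phi-\phi(x_a).
\]
This function is $1$-Lipschitz, with $\ell_{ab}(x_a)=f(x_a)$ and $\ell_{ab}(y_b)\ge f(y_b)-\tau$. Hence
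\begin{equation}\label{rowcol}
\ell_{ab}\le f+\delta_0\ \text{ on }K_a,\qquad \ell_{ab}\ge f-\delta_0-\tau\ \text{ on }K_b .
\end{equation}
Let $d=N_0^2$ and $\ell=(\ell_{ab}):K\to[-2D,2D]^d$. In the maximum norm, the closed $\tau$-neighbourhood of $\ell(K)$ lies in a union $U$ of $N_1$ cubes of side $\beta=\delta_1+2\tau$.

\smallskip\noindent\emph{Slicing.} Put $J=\lceil2D/\tau\rceil$ and $T=\lceil72\ln(3N_0^2J)\rceil\le C\Lambda$. Take $F$ from Lemma \ref{local} with $N=N_0$. For $1\le j\le J$, let $\theta_j=-D+j\tau$ and $F_j(z)=F((z-\theta_j)/\beta)$, where $\theta_j$ is subtracted from every entry. Put
\[
E=\delta_0+2\tau+(m-1)\beta=\delta_0+(m-1)\delta_1+2m\tau .
\]
Suppose that $x\in K_a$ and $\|z-\ell(x)\|_\infty\le\tau$. Apply \eqref{rowcol} to row $a$ and column $a$. We get $F_j(z)\le1/J$ if $\theta_j>f(x)+E$, and $F_j(z)\ge1-1/J$ if $\theta_j<f(x)-E$. Counting the indices of each kind gives
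\begin{equation}\label{sliced}
\Big|-D+\tau\sum_{j=1}^JF_j(z)-f(x)\Big|\le E+2\tau .
\end{equation}

\smallskip\noindent\emph{Joining the cubes.} Put $M=(5d)^{\log_2N_1}$. Expand each $F_j$ by Lemma \ref{glue}. In a term $\pm\chi\cdot(F_j\circ\pi)$, replace $F_j$ by its approximation from Lemma \ref{local}, with $\eta=1/(JM)$, on the cube containing the range of $\pi$. The function $-D+\tau\sum_jF_j$ then becomes a function $G$ of order at most
\[
k=\big\lceil\log_2N_1+CT^2N_0^{\frac1{2m}}\ln(TJM)\big\rceil\le CA/\Lambda .
\]
On all of $\R^d$ we have $|G|\le D+2\tau JM\le7DM$. On $U$ the replacement costs at most $\tau$. So by \eqref{sliced},
\[
|G(z)-f(x)|\le E+3\tau\qquad\text{whenever }x\in K\text{ and }\|z-\ell(x)\|_\infty\le\tau .
\]

\smallskip\noindent\emph{Estimation of the degree.} Apply Lemma \ref{smooth} to $G(2D\,\cdot)/(2D)$, with parameter $\tau/(2D)$. It gives a polynomial in $\ell$ that is within $E+4\tau$ of $f$. Its degree is at most a number $R\le C(D/\tau)A\ln^2(eA)$.

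\smallskip\noindent\emph{Estimation of the number of neurons.} The same lemma gives a cosine sum that is within $E+4\tau$ of $f$. Since $\ln R\le C\Lambda$, it has $n\le(1+2dR)^k\le e^{CA}$ terms. Each term is a function of one variable $t=\langle\xi,\ell(x)\rangle/(2DR)\in[-1,1]$, with Lipschitz constant at most $CDMR$. Approximate each term within $\tau/n$ by a univariate $\sigma$-network, absorbing the subtracted constant into one of them. This uses at most $C_\sigma e^{CA}$ neurons, and the total error is at most $E+5\tau\le\eps$.

For the last claim, let $\Phi$ be the unit ball of $X^*$ and use piecewise linear interpolation. The functionals and biases are then bounded by $C$, and the outer coefficients by $CMR\le e^{CA}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{entropy}]
For Theorem \ref{main}, take $\delta_0=\delta_1=\delta$ and $\tau=(\lambda-m)\delta/(7m)$.

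For Theorem \ref{entropy}, take $D=2$, $\delta_0=\eps/3$, $m=\lceil\delta_0^{-p}\rceil$, $\delta_1=\eps/(3m)$ and $\tau=\eps/(21m)$. Then
\[
N_0^{\frac1{2m}}\le\sqrt e,\qquad\Lambda\le C_p\eps^{-p},\qquad\ln(eN_1)\le C_p\eps^{-p(p+1)},\qquad D/\tau\le C_p\eps^{-p-1}.
\]
In particular $A\le C_p\eps^{-p^2-5p}$, and both bounds follow.
\end{proof}

General continuous functions are handled by Korneichuk's intermediate approximation. Let $|f(x)-f(y)|\le\omega(\rho(x,y))$, where $\omega$ is concave and nondecreasing. Take a supporting line $\omega(t)\le2a+Lt$ with equality at $t=2\eps$. The function $a+\inf_y(f(y)+L\rho(\cdot,y))$ is $L$-Lipschitz and within $a$ of $f$. Applying Theorem \ref{upper} to it gives accuracy $a+L\eps=\frac12\omega(2\eps)$.

\section{Necessary Size of the Approximation}

In this section $s\ge4$ is a power of two, $r=1/s$, and $k\ge1$ and $n\ge10k^2s^8$ are integers.

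\begin{definition}
A function on a finite-dimensional space is \emph{simple} if it is a polynomial of degree at most $k$, or a sum of $h$ continuous ridge functions with $(2hns)^5\le2^k$.

For a sum $g$ of $h$ ridge functions, put $q=2(h+n)$. For a polynomial $g$, put $q=1$. The \emph{smoothing} $\bar g$ is obtained by averaging $g$ over translations in the cube $[-r/q,r/q]^{\dim}$, $q$ times in succession.
\end{definition}

The terms of a bounded sum of ridge functions may be arbitrarily large and cancel each other. The following lemma is insensitive to such cancellation.

\begin{lemma}\label{rank}
Let $g$ be a sum of $h$ continuous ridge functions on $\R^n$, with $|g|\le1$ on $[-r,1+r]^n$. Then the matrix $\bar g(x+y)$, indexed by $x,y\in[0,\frac12]^n$, differs entrywise by at most $2^{-n}$ from a matrix of rank at most $(2hns)^8$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_h$ be the directions of the ridge functions. We may take them nonzero. Put $Q=[0,\frac12]^n$. Let $\mathcal V$ be the space of all sums of continuous ridge functions with these directions, with the seminorm $\|v\|=\max_{[-r,1/2+r]^n}|v|$. Write $|D^iu|$ for the largest modulus of an $i$-fold derivative of $u$ along Euclidean unit vectors.

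Each averaging raises differentiability by one. A partial derivative of one average is at most $q/r$ times the maximum of the averaged function. So for $v\in\mathcal V$, the function $\bar v$ is a sum of $C^q$ ridge functions with the same directions, and
\begin{equation}\label{deriv}
|D^q\bar v|\le b^q\|v\|\quad\text{on }Q,\qquad\text{where }b=qns .
\end{equation}

For each $j$, choose a segment $\gamma_j\subset Q$ on which $\langle w_j,\cdot\rangle$ takes all the values it takes on $Q$. Let $\gamma$ be the union of these segments. We claim that every sum $u$ of $j$ ridge functions of class $C^j$ with directions $w_1,\dots,w_j$ satisfies
\begin{equation}\label{segments}
\max_Q|u|\le\sum_{i<j}n^i\max_\gamma|D^iu| .
\end{equation}
For $j=0$ we have $u=0$. For $j\ge1$ and $x\in Q$, choose $x'\in\gamma_j$ with $\langle w_j,x-x'\rangle=0$. If $x\ne x'$, let $e$ be the unit vector along $x-x'$. Then $|u(x)|\le|u(x')|+n\max_Q|\partial_eu|$. The $j$th ridge function disappears from $\partial_eu$, so \eqref{segments} follows by induction.

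Put $\theta=(4nb)^{-2}$, and take a $\theta$-net of $\gamma$ with at most $2hn/\theta$ points. Let $\mathcal V_0$ consist of those $v\in\mathcal V$ for which the Taylor polynomial of $\bar v$ of degree $q-1$ is zero at every net point. Each such polynomial lies in the span of the $hq$ functions $\langle w_j,\cdot\rangle^i$ with $i<q$. Since $q\le4hn$, the codimension of $\mathcal V_0$ is at most
\[
hq\cdot2hn/\theta\le2048\,h^5n^8s^2\le(2hns)^8 .
\]
For $v\in\mathcal V_0$ and $i<q$, Taylor's formula and \eqref{deriv} give $|D^i\bar v|\le b^q\theta^{q-i}\|v\|$ on $\gamma$. As $h\le q/2$, inequality \eqref{segments} yields
\[
\max_Q|\bar v|\le hn^hb^q\theta^{q/2}\|v\|\le(2nb)^q(4nb)^{-q}\|v\|\le2^{-n}\|v\| .
\]
For $x\in Q$, the Hahn--Banach theorem extends $v\mapsto\bar v(x)$ from $\mathcal V_0$ to a linear functional $\psi_x$ on $\mathcal V$ with $|\psi_x(v)|\le2^{-n}\|v\|$. The functionals $v\mapsto\bar v(x)-\psi_x(v)$ vanish on $\mathcal V_0$, so they span a space of dimension at most $(2hns)^8$. It remains to evaluate them at the translates $v=g(\cdot+y)$, $y\in Q$, which satisfy $\|v\|\le1$.
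\end{proof}

Let $\mu_0$ be the uniform distribution on $\{0,r\}$. We now show that a bounded simple function cannot reliably notice that one of many small coordinates has been raised to $1$.

\begin{lemma}\label{onestep}
Let $g$ be simple on $\R^n$, with $|g|\le1$ on $[-r,1+r]^n$. Then some $x\in[0,1]^n$ has a coordinate equal to $1$ and satisfies
\[
\bar g(x)\le\int\bar g\,d\mu_0^{\otimes n}+2r .
\]
\end{lemma}

\begin{proof}
Write $\mathsf d_t$ for the unit mass at $t$. For complex $z$, put
\[
\mu_z=\mu_0+z\big(\mathsf d_1-s\,\mathsf d_r+(s-1)\mathsf d_0\big),\qquad P(z)=\int\bar g\,d\mu_z^{\otimes n},\qquad z_0=s^{-6}.
\]
For $0\le z\le z_0$, the measure $\mu_z$ is a probability measure, so $|P(z)|\le1$. We claim that
\begin{equation}\label{markov}
|P(z)-P(0)|\le10k^2z/z_0\qquad\text{for }0\le z\le z_0/2 .
\end{equation}
We use Markov's inequality \cite{DL}: a polynomial $Q$ of degree at most $k$ satisfies $\max_I|Q'|\le(2k^2/|I|)\max_I|Q|$ on any interval $I$. If $g$ is a polynomial of degree at most $k$, then so is $P$, and \eqref{markov} follows at once.

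Suppose that $g$ is a sum of $h$ ridge functions, and let $|z|\le z_0$. Take $\kappa$ and $\alpha$ from Lemma \ref{kernel}, with the indices multiplied by $r$. Then
\[
P(z)=\sum_{x,y}\kappa^{\otimes n}(x,y)\,\bar g(x+y).
\]
Let $Y$ be the matrix from Lemma \ref{rank}, restricted to these indices. It has rank at most $L=(2hns)^8$ and entries bounded by $2$. Replacing $\bar g(x+y)$ by $Y(x,y)$ changes the sum by at most $2^n2^{-n}=1$.

Let $\Theta$ be the diagonal matrix with entries $\alpha^{\otimes n}(x)^{1/2}$. By part 3 of Lemma \ref{kernel}, $\kappa^{\otimes n}=\Theta H\Theta$, where $H$ is a tensor power of a contraction and so is a contraction. Hence $|\sum\kappa^{\otimes n}Y|$ is at most the trace norm of $\Theta Y\Theta$. This is at most $\sqrt L$ times the Frobenius norm, which is at most $2$. Thus
\[
|P(z)|\le2\sqrt L+1\le(2hns)^5\le2^k\qquad\text{for }|z|\le z_0 .
\]
Let $P_k$ be the Taylor polynomial of $P$ of degree $k$ at $0$. Cauchy's estimates give $|P(z)-P_k(z)|\le2z/z_0\le1$ on $[0,z_0/2]$. So $|P_k|\le2$ there, and Markov's inequality gives $|P_k'|\le8k^2/z_0$. This proves \eqref{markov}.

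Take $z=s/n$. Since $n\ge10k^2s^8$, we have $z\le z_0/2$ and $P(z)\le P(0)+r$. Under $\mu_z^{\otimes n}$, some coordinate equals $1$ with probability at least $1-e^{-s}$. The least value of $\bar g$ at such points is therefore at most $P(z)+2e^{-s}\le P(0)+2r$.
\end{proof}

One application of this lemma hides a change of size $1$ inside a set of diameter about $1$. A further application must know which coordinate was raised, and this multiplies the number of covering sets by $n$. That is the source of the staircase.

\begin{theorem}\label{lower}
For every integer $m\ge0$ there are a polyhedral normed space of dimension at most $4n^{m+1}$, a compact set $K$ in its ball of radius $2(m+1)$, and a $1$-Lipschitz function $f$ with $f(0)=0$, such that
\begin{enumerate}
\item $K$ is a union of $2(1+n+\dots+n^m)\le4n^m$ sets of diameter at most $1+6(m+1)r$,
\item every simple $g$ satisfies $\max_K|f-g|\ge m+1-9(m+1)^2r$.
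\end{enumerate}
\end{theorem}

\begin{proof}
Take two complete $n$-ary trees $\mathcal T_+$ and $\mathcal T_-$ of depth $m+1$, with a coordinate $y_v$ for each non-root vertex $v$. Let $\|y\|_\pm$ be the maximum of $\sum|y_v|$ over the root-to-leaf branches of $\mathcal T_\pm$. Put
\[
\|y\|=\|y\|_++\|y\|_-,\qquad f(y)=\|y\|_+-\|y\|_- .
\]
For each vertex $u$ of either tree that is not a leaf, define a box $B_u$ by the conditions
\begin{itemize}
\item $y_v=1$ if $v$ is on the path from the root to $u$,
\item $y_v\in[0,1]$ if $v$ is not on this path but its parent is,
\item $y_v\in[0,r]$ for all other $v$ in the two trees.
\end{itemize}
Let $B_u'$ be $B_u$ enlarged by $r$ on both sides in every coordinate, and let $K=\bigcup_uB_u'$. On $K$ we have $\|y\|\le(m+1)(1+3r)\le2(m+1)$.

\smallskip\noindent\emph{Part 1.} Every branch of the tree containing $u$ has exactly one vertex of the second kind, and the other tree has none. The corresponding side of $B_u'$ has length $1+2r$. Sides of the other two kinds have length at most $3r$. This gives the diameter bound.

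\smallskip\noindent\emph{Part 2.} Put $\eta=\max_K|f-g|$. We may assume that $\eta\le m+1$, so that $|g|\le3(m+1)$ on $K$. Smoothing moves a point by at most $r$ in each coordinate. Hence
\begin{equation}\label{close}
|\bar g-f|\le\eta+2(m+1)r\qquad\text{on every }B_u .
\end{equation}

We build a branch $u_0,u_1,\dots,u_{m+1}$ of $\mathcal T_+$, starting from the root $u_0$. At stage $i$, the coordinates at the children of $u_0,\dots,u_{i-1}$ have been fixed in $[0,1]$, with $y_{u_1}=\dots=y_{u_i}=1$. All remaining coordinates are independent with law $\mu_0$. Let $E_i$ be the mean of $\bar g$ at this stage.

For $i\le m$, regard the coordinates at the children of $u_i$ as a variable $x\in\R^n$. Average $g$ over all other coordinates, according to their present law followed by the smoothing. The result $g_0(x)$ is simple, with the same bound on the degree or the same number of ridge functions. For $x\in[-r,1+r]^n$, the average involves only points of $B_{u_i}'$, so $|g_0(x)|\le3(m+1)$. Moreover, $E_i=\int\bar g_0\,d\mu_0^{\otimes n}$.

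Fix $x$ as given by Lemma \ref{onestep} for $g_0/(3(m+1))$, and let $u_{i+1}$ be a child with value $1$. Then
\[
E_{i+1}\le E_i+6(m+1)r .
\]
At stage $m+1$, the random point lies in $B_{u_m}$ and satisfies $f\ge(m+1)(1-r)$. By \eqref{close},
\[
E_0\ge E_{m+1}-6(m+1)^2r\ge m+1-\eta-9(m+1)^2r .
\]
The same argument for $-g$ in $\mathcal T_-$ starts from the same distribution and gives the same lower bound for $-E_0$. Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Let $m=\lfloor\lambda\rfloor$. Since $\lambda<m+1$, we can fix $s$ so large that
\[
\lambda\big(1+6(m+1)r\big)<m+1-9(m+1)^2r .
\]
If $m\ge1$, take $n=\lfloor(N/4)^{1/m}\rfloor$ and $k=\lfloor s^{-4}\sqrt{n/10}\rfloor$. Dilate the set of Theorem \ref{lower} by $\delta/(1+6(m+1)r)$. As $f$ is homogeneous, no simple function is within $\lambda\delta$ of $f$ on the dilated set. Therefore
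\[
\deg(f,\lambda\delta)>k,\qquad\ln h_*(f,\lambda\delta)>\tfrac15k\ln2-\ln(2ns),
\]
and both right-hand sides have order $N^{1/(2m)}$. The diameter is at most $4(m+1)\delta$.

If $m=0$, there are only two covering sets, while $k$ can be arbitrarily large.

Finally, a polyhedral space embeds linearly and isometrically in some $\R^d$ with the maximum norm. Restriction to a subspace does not increase the degree or the number of ridge functions.
\end{proof}

The set just constructed has very large entropy at small scales. To prove Theorem \ref{entropy}, we keep only finitely many of its points.

\begin{proof}[Proof of the lower bounds in Theorem \ref{entropy}]
Let $a=a(p)\le1$ be a small constant, and let $\eps$ be small. Put
\[
m=\Big\lfloor\frac{a\,\eps^{-p}}{\ln(1/\eps)}\Big\rfloor,\qquad
\delta=\frac{8\eps}{m+1},\qquad
k=\Big\lfloor\frac{a\,\delta^{-p}}{\ln(1/\eps)}\Big\rfloor=\eps^{-p(p+1)+o(1)} .
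\]
Let $s$ be the least power of two with $s\ge18(m+1)$, and let $n=10k^2s^8$. Then $\ln n\le C_p\ln(1/\eps)$, with $C_p$ independent of $a$, and $m\ln n=o(k)$.

Let $K$ be the set of Theorem \ref{lower} dilated by $\delta$. It lies in the ball of radius $16\eps$, it satisfies $N(K,2\delta)\le4n^m$, and every simple function has error at least $4\eps$ on it.

\smallskip\noindent\emph{A finite set for networks.} Apply Lemma \ref{sample} with $S=e^{ck}$, where $c$ is small. The dimension is $e^{o(k)}$, so sums of $Q$ ridge functions are simple and $Q\le2^k$. We obtain a set $K'\subset K$ of at most $2^k$ points on which $S(f,\eps)\ge e^{ck}$.

\smallskip\noindent\emph{A finite set for polynomials.} Let $G$ be a polynomial of degree at most $k$ on $\R^n$. Its mean over independent Bernoulli$(t)$ coordinates is a polynomial in $t$ of degree at most $k$. The derivative at $t=0$ is $\sum_i(G(e_i)-G(0))$. By Markov's inequality,
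\begin{equation}\label{carath}
\Big|\sum_{i=1}^n\big(G(e_i)-G(0)\big)\Big|\le2k^2\max_Z|G|
\end{equation}
for $Z=\{0,1\}^n$. So the functional on the left, divided by $2k^2$, is in the convex hull of the signed evaluations at points of $Z$. By Carath\'eodory's theorem, \eqref{carath} holds for all $G$ with a fixed set $Z\subset\{0,1\}^n$ of at most $(n+1)^k+1$ points. Add $0,e_1,\dots,e_n$ to $Z$.

For $u\in\mathcal T_+$, let $y^u$ be the indicator vector of the path to $u$. Let $K''\subset K$ consist of the points $\delta(y^u+z)$, where $u$ is not a leaf and $z\in Z$ is placed at the children of $u$.

Suppose that a polynomial $g$ of degree at most $k$ is within $\eps$ of $f$ on $K''$. Then $|g|\le17\eps$ there. By \eqref{carath}, every non-leaf $u$ has a child $v$ with
\[
g(\delta y^v)\le g(\delta y^u)+34k^2\eps/n\le g(\delta y^u)+\eps/(m+1).
\]
Hence some leaf $u$ has $g(\delta y^u)\le g(0)+\eps\le2\eps$. But $f(\delta y^u)=8\eps$, which is a contradiction.

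\smallskip\noindent\emph{Estimation of the entropy.} Both lower bounds hold on $K^*=K'\cup K''$. We check its entropy in three ranges of the scale $t$.
\begin{itemize}
\item For $t\ge32\eps$, we have $N(K^*,t)=1$.
\item For $2\delta\le t<32\eps$, we have $\ln N(K^*,t)\le\ln(4n^m)\le(32\eps)^{-p}\le t^{-p}$.
\item For $t<2\delta$, we have $\ln N(K^*,t)\le\ln|K^*|\le C(k+m)\ln n\le(2\delta)^{-p}\le t^{-p}$.
\end{itemize}
The last two lines hold when $a$ is small enough.
\end{proof}

\section{Conclusion}

Theorem \ref{main} gives matching sufficient and necessary exponents for approximation on a general compact set described by its covering number. Two consequences concern network design. First, the exponential activation of \cite{HF} attains the optimal exponent, even against networks that choose a separate activation for each neuron. Second, at any fixed ratio $\eps/\delta>1$, one hidden layer can need a stretched exponential number of neurons where a deep network needs $O(N^2)$. The hard sets embed isometrically in $C[0,1]$, so this also applies to the approximation of functionals in \cite{CC}.

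Theorem \ref{upper} also shows that small sets behave well in every norm. If $N(K,\delta)$ is bounded by a power of $1/\delta$ as $\delta\to0$, then the choice $m=\lceil\ln(eN_0)\rceil$ gives $\deg(f,\eps)=O(\eps^{-1}\ln^7(1/\eps))$. Up to logarithms, this is Jackson's rate for an interval.

All the lower bounds are worst-case statements, and a particular norm or function may be much easier. We have not determined the exponent at integer values of $\lambda$, the logarithmic factors, or the best dependence of the degree on $D/\delta$. In Theorem \ref{entropy}, the leading term $p^2$ is sharp, but the linear term remains open. The network lower bound in that theorem also counts the magnitude of the weights, unlike the one in Theorem \ref{main}.

\appendix
\section{Necessary Lemmas}

The first two lemmas are used in the construction.

\begin{lemma}\label{cheb}
For $b\ge2$, $u>0$ and $0<\theta\le\frac12$, there is a polynomial $P$ of degree at most $C\sqrt b\ln(1/\theta)$ such that $|1-tP(t)|\le\theta$ on $[u,bu]$.
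\end{lemma}

\begin{proof}
With the Chebyshev polynomial $T_j$, define $P$ by
\[
1-tP(t)=T_j\Big(\frac{b+1-2t/u}{b-1}\Big)\Big/\,T_j\Big(\frac{b+1}{b-1}\Big).
\]
The numerator is bounded by $1$ on $[u,bu]$. The denominator is at least $\frac12\big(\frac{\sqrt b+1}{\sqrt b-1}\big)^j\ge\frac12e^{2j/\sqrt b}$.
\end{proof}

\begin{lemma}\label{smooth}
Let $k,M\ge1$ and $0<\tau\le\frac12$. Let $G$ have order at most $k$ on $\R^d$, with $|G|\le M$. Put $A=k\ln(2d/\tau)+\ln M$. For some $R\le C\tau^{-1}A\ln^2(eA)$ there are
\begin{enumerate}
\item an algebraic polynomial of degree at most $R$, and
\item a sum of at most $(1+2dR)^k$ terms $c_\xi\cos(\langle\xi,z\rangle+b_\xi)$, with $|c_\xi|\le M$ and $\|\xi\|_1\le R$,
\end{enumerate}
each of which, at every $z\in[-1,1]^d$, is within $\tau$ of a weighted average of $G$ over $z+[-\tau,\tau]^d$.
\end{lemma}

\begin{proof}
We use a kernel of Ingham's type \cite{Ing}. Let $\nu$ be the convolution of the uniform distributions on $[-a_i,a_i]$, where $a_i=\tau/(4i\ln^2(i+1))$ for $i\ge1$. Since $\sum a_i\le\tau$, it is supported in $[-\tau,\tau]$.

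The function $u(t)=t/\ln^2(e+t)$ is increasing and subadditive on $[0,\infty)$. At least $\lfloor u(\tau|j|)/12\rfloor$ indices $i$ satisfy $a_i|j|\ge e$. Hence
\[
|\hat\nu(j)|=\prod_i\Big|\frac{\sin a_ij}{a_ij}\Big|\le e^{1-u(\tau|j|)/12}\qquad(j\neq0).
\]

Let $\psi(\theta)=\cos\theta$ in case 1, and $\psi(\theta)=\arcsin(\sin\theta)$ in case 2. Both are periodic and $1$-Lipschitz. Put $H(\theta)=G(\psi(\theta_1),\dots,\psi(\theta_d))$. If $z_i=\psi(\theta_i)$, then $(H*\nu^{\otimes d})(\theta)$ is a weighted average of $G$ over $z+[-\tau,\tau]^d$.

The Fourier coefficients of $H$ are bounded by $M$, and they vanish unless the frequency $\xi$ has at most $k$ nonzero entries. So discarding the frequencies with $\|\xi\|_1>R$ from $H*\nu^{\otimes d}$ causes an error of at most
\[
Me^{-u(\tau R)/24}\Big(1+d\sum_{j\ne0}e^{1-u(\tau|j|)/24}\Big)^k\le Me^{-u(\tau R)/24}(Cd/\tau)^k .
\]
This is at most $\tau$ for $R=C\tau^{-1}A\ln^2(eA)$.

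In case 1, the truncated series is even in each variable. It is thus a combination of products $\prod_iT_{|\xi_i|}(z_i)$ of degree at most $R$. In case 2, we take $\theta=z$ and count the remaining frequencies.
\end{proof}

The last two lemmas are used for the lower bounds.

\begin{lemma}\label{kernel}
Let $s=2^j\ge4$ and $I=\{0,1,2,4,\dots,s/2\}$. There is a positive probability vector $\alpha$ on $I$ such that, for every complex $z$ with $|z|\le s^{-6}$, some matrix $\kappa$ on $I\times I$ satisfies
\begin{enumerate}
\item $\sum_{x,y}\kappa(x,y)\,\mathsf d_{x+y}=\frac12(\mathsf d_0+\mathsf d_1)+z\big(\mathsf d_s-s\,\mathsf d_1+(s-1)\mathsf d_0\big)$,
\item $\sum_{x,y}|\kappa(x,y)|\le2$,
\item $\big|\sum_{x,y}\kappa(x,y)a(x)\overline{b(y)}\big|\le\|a\|_{L^2(\alpha)}\|b\|_{L^2(\alpha)}$ for all $a,b:I\to\mathbb C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[x,y]$ for a matrix unit. Put $S_t=\frac12([t,0]+[0,t])$, $R_t=[t,t]-2S_t+S_0$ and $c_t=(2t)^{-4}$. In the sums below, $t$ runs over the powers of two, starting from $1$. Define
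\[
\kappa_0=\tfrac12(S_0+S_1)+\sum_{t\le s/4}c_t\big(S_{2t}-[t,t]\big),\qquad
\kappa=\kappa_0+z\sum_{t\le s/2}\frac s{2t}R_t .
\]
The matrix $\kappa_0$ is real and symmetric, and its entries sum to $1$. Let $\alpha$ be its vector of row sums. These are positive because $c_1<\frac14$ and $c_{2t}<c_t/2$.

\smallskip\noindent\emph{Parts 1 and 2.} Under $[x,y]\mapsto\mathsf d_{x+y}$, the matrix $S_{2t}-[t,t]$ goes to zero and $R_t$ goes to $(\mathsf d_{2t}-\mathsf d_0)-2(\mathsf d_t-\mathsf d_0)$. The resulting sum telescopes, which gives part 1. Also $\sum|\kappa|\le1+\frac2{15}+4s|z|\le2$.

\smallskip\noindent\emph{Part 3.} Put
\[
E(x,y)=|a(x)-b(y)|^2,\qquad e_t=\tfrac12\big(E(t,0)+E(0,t)\big),\qquad\Sigma=e_0+\sum_{t\le s/2}e_t .
\]
Passing from $a(t)$ to $b(t)$ through $b(0)$ and $a(0)$ gives $E(t,t)\le6e_t+3e_0$. Therefore
\[
\sum\kappa_0E\ge\Big(\frac12-\frac15\Big)e_0+\Big(\frac12-\frac6{16}\Big)e_1+\sum_{2\le t\le s/2}10\,c_te_t\ge2s^{-4}\Sigma .
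\]
On the other hand,
\[
\Big|\sum R_t(x,y)a(x)\overline{b(y)}\Big|=|a(t)-a(0)|\,|b(t)-b(0)|\le2e_t+2e_0\le2\Sigma .
\]
With norms in $L^2(\alpha)$, we have $\sum\kappa_0E=\|a\|^2+\|b\|^2-2\operatorname{Re}\sum\kappa_0a\bar b$. Since $\sum_ts/(2t)\le s$, it follows that
\[
2\operatorname{Re}\sum\kappa\,a\bar b\le\|a\|^2+\|b\|^2-2s^{-4}\Sigma+4s|z|\Sigma\le\|a\|^2+\|b\|^2 .
\]
Normalizing $a$ and $b$ and rotating the phase of $a$ finishes the proof.
\end{proof}

\begin{lemma}\label{sample}
Let $K$ be a compact subset of the unit ball of a $d$-dimensional normed space. Let $f:K\to[-1,1]$ be continuous, $S\ge2$ and $0<\eps<1$. There is an integer $Q\le(Sd/\eps)^C$ with the following property. If every sum of $Q$ continuous ridge functions has error at least $4\eps$ on $K$, then there is a set of at most $Q$ points of $K$ on which every ReLU network of size $S$ has error at least $2\eps$.
\end{lemma}

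\begin{proof}
We use Maurey's sampling argument (see \cite{Ba}) twice. Let $\mathcal D$ consist of the functions $\pm S^2\max(\ell+b,0)$ with $\|\ell\|,|b|\le S$. Its convex hull contains all networks of size $S$. Its members are $S^3$-Lipschitz and bounded by $2S^3$ on $K$.

By the volume bound, $K$ has an $\eps/(4S^3)$-net with at most $(CS^3/\eps)^{d}$ elements. Likewise, $\mathcal D$ has a uniform $\eps/2$-net with at most $(CS^3/\eps)^{d+1}$ elements. Put $Q=\lceil CdS^6\eps^{-2}\ln(S/\eps)\rceil$.

Given a convex combination of members of $\mathcal D$, sample $Q$ of them according to its weights. By Hoeffding's inequality on the net of $K$, their average is within $\eps$ of the combination with positive probability. So the distance from $f$ to the convex hull of $\mathcal D$ is at least $3\eps$.

By the Hahn--Banach theorem, some signed measure $\nu$ on $K$ of norm $1$ satisfies $\int(f-u)\,d\nu\ge3\eps$ for all $u\in\mathcal D$. Sample $x_1,\dots,x_Q$ from $|\nu|$, and let $\zeta_i=\frac{d\nu}{d|\nu|}(x_i)\in\{\pm1\}$. By Hoeffding's inequality on the net of $\mathcal D$, with positive probability
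\[
\frac1Q\sum_{i=1}^Q\zeta_i\big(f(x_i)-u(x_i)\big)\ge2\eps\qquad\text{for all }u\in\mathcal D .
\]
This inequality passes to the convex hull, which proves the claim.
\end{proof}

\end{document}
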